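\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{What Dropping the Projection Costs:\\ Norm Inflation and Blow-up in Online Multiview Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic generalized Hebbian algorithm solves online partial least squares without projecting onto the unit spheres that define the problem. In fixed dimension, its iterates stay on the spheres as the step size tends to zero. We ask where they are, and how often they diverge, at the recommended step size $\tau/d$ in high dimension $d$. For whitened Gaussian views with canonical correlations $\lambda_1>\lambda_2\ge\dots\ge\lambda_r$, we show that the norm first grows to a power of $d$. It comes back only when the signal is found, after which the constraint violation equals the estimation error. The algorithm may blow up in between. Over a run of order $d\log d$, this has probability $d^{-1/4-\sum_i(\lambda_i/\tau-1)_+/2+o(1)}$ if $\tau\le\lambda_1$. If $\tau>\lambda_1$, the probability is asymptotic to a constant, which we identify, times $d^{-1/4}\log d$. The transition occurs exactly at the step size that learns fastest. For $\tau>2\lambda_1$, and in particular for independent views, the lifetime divided by $d^{5/4}$ is asymptotically exponential. The exponents come from a radial Ornstein--Uhlenbeck process of dimension $5/2$.
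\end{abstract}

\section{Introduction}

Partial least squares (PLS) extracts the structure shared by two views $X,Y\in\RR^d$ of the same object. Its rank-one form is
\begin{equation}\label{pls}
\max_{u,v}\ u^\top\Sigma_{XY}v\quad\text{subject to}\quad\norm u=\norm v=1,\qquad\text{where }\Sigma_{XY}=\EE XY^\top .
\end{equation}
When samples arrive one at a time, one can apply stochastic approximation to \eqref{pls} itself \citep{arora12} or to a convex relaxation \citep{arora16}. \citet{chen} make the case for the nonconvex route. They study the stochastic generalized Hebbian algorithm (GHA)
\begin{equation}\label{gha}
\begin{aligned}
u_{k+1}&=u_k+\eta\big(X_kY_k^\top v_k-(u_k^\top X_kY_k^\top v_k)\,u_k\big),\\
v_{k+1}&=v_k+\eta\big(Y_kX_k^\top u_k-(u_k^\top X_kY_k^\top v_k)\,v_k\big),
\end{aligned}
\end{equation}
also known as the cross-coupled Hebbian rule \citep{dk}. It has no projection step: the constraints are enforced only by a one-sample estimate of the Lagrange multiplier. Chen et al.\ show that the iterates stay on the spheres as $\eta\to0$ with $d$ fixed, and they note that this statement is asymptotic. For a fixed target accuracy, their analysis recommends $\eta=\tau/d$ with $\tau$ constant.

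We ask what the missing projection costs at that step size. \emph{In high dimension, do the iterates stay near the spheres, and if not, how often do they diverge?}

Existing theory does not answer this. The finite-sample guarantees for streaming eigenvectors with general random matrices \citep{hnw,gu} concern iterations that are normalized at every step. So do the high-dimensional analyses of \citet{wl} and \citet{bgj}, and the exact $d\log d$ threshold of \citet{dey}. For principal component analysis (PCA) without normalization, \citet{karhunen} gives conditions for boundedness and \citet{cw} give convergence rates. There the samples $XX^\top$ are positive semidefinite, so every sample pulls the iterate towards the sphere to first order. In PLS the multiplier takes both signs. It is known that Oja's flow need not be attracted to the sphere without positivity \citep{to}, and a noiseless version of \eqref{gha} is studied by \citet{feng}. We know of no estimate of the probability that \eqref{gha} diverges.

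We answer the question for whitened Gaussian views. Until the signal is found, the norm passes through up to three phases.
\begin{enumerate}
\item The multiplier has mean close to zero, so nothing offsets the second-order effect of the steps. The squared norm grows like $e^{\tau^2k/d}$.
\item If the squared norm reaches order $\sqrt d$, the \emph{noise} in the multiplier stops the growth. The rescaled inverse squared norm then follows a radial Ornstein--Uhlenbeck process of dimension $5/2$.
\item That diffusion never reaches zero, but rare excursions take the squared norm to order $d$, where the diffusion approximation fails. The iterates then either fall back or blow up.
\end{enumerate}
Let $\lambda_i$ be the singular values of $\Sigma_{XY}$. For $\tau<2\lambda_1$, a typical run finds the signal after $d\log d/(\tau(2\lambda_1-\tau))$ steps (Theorem~\ref{typical}). Over any fixed larger multiple of $d\log d$ steps, our main result (Theorem~\ref{main}) gives
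\[
\PP(\text{blow-up})=\begin{cases}
d^{-\frac14-\frac12\sum_i(\lambda_i/\tau-1)_++o(1)},&\tau\le\lambda_1,\\[3pt]
(c_\tau+o(1))\,\dfrac{\tau-\lambda_1}{\tau^2(2\lambda_1-\tau)}\ d^{-1/4}\log d,&\lambda_1<\tau<2\lambda_1,
\end{cases}
\]
where $c_\tau$ is an absolute constant times $\tau^{5/2}$. For $\tau>2\lambda_1$, the lifetime is asymptotically exponential with mean $d^{5/4}/c_\tau$ (Theorem~\ref{life}).

Several ingredients have precedents. The recovery time has the same form as the threshold of \citet{dey} for normalized PCA, and our treatment of the typical overlap, by a martingale central limit theorem, parallels his. \citet{dd} show that the norm is informative in a regularized form of online PCA. Doubly exponential growth of explicit schemes with superlinear coefficients appears in \citet{hjk}, and \citet{gh} use martingales to show that loss spikes are polynomially likely in a model of stochastic gradient descent. The new results here are the trajectory of the norm, the blow-up probability and the lifetime law.

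\medskip\noindent\textbf{Notations}: The norm $\norm\cdot$ is Euclidean, $a_+=\max(a,0)$ and $\ell=\log d$. Limits are as $d\to\infty$. The positive constants $c,C$ may depend on $\tau$ and the $\lambda_i$. We write $\tO(a)$ for a quantity bounded by $a$ times a fixed power of $\ell$. A quantity is \emph{negligible} if it decays faster than every power of $d$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Stochastic Optimization without Projection}

We work in the following model.

\begin{assumption}\label{model}
The pairs $(X_k,Y_k)$ are independent copies of a centered jointly Gaussian pair with $\EE XX^\top=\EE YY^\top=I_d$. The cross-covariance has singular value decomposition $\Sigma_{XY}=\sum_{i=1}^r\lambda_i\bar u_i\bar v_i^\top$, where $1>\lambda_1>\lambda_2\ge\dots\ge\lambda_r>0$. We allow $r=0$, and then set $\lambda_1=0$. The step size is $\eta=\tau/d$. The numbers $r$, $\lambda_i$ and $\tau>0$ do not depend on $d$.
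\end{assumption}

Unless another start is specified, $u_0$ and $v_0$ are independent and uniform on the unit sphere.

We separate length from direction. Put $w=(u,v)/\sqrt2\in\RR^{2d}$, $R=\norm w^2$ and $\theta=w/\norm w=(\theta_u,\theta_v)$. Each of the three phases has its own length variable:
\[
G=1/R,\qquad Z=\sqrt d\,G,\qquad x=\sqrt{\eta R}=\tau^{1/2}d^{-1/4}Z^{-1/2}.
\]
For $1\le i\le r$ let $P_{\pm i}=(\bar u_i,\pm\bar v_i)/\sqrt2$ and $\lambda_{-i}=-\lambda_i$. The direction is described by $h\in\RR^{2r}$ and three scalars:
\[
h^{(i)}=P_i^\top\theta,\qquad M=\norm h^2,\qquad\rho=\sum_{0<|i|\le r}\lambda_i(h^{(i)})^2,\qquad\Delta=\norm{\theta_u}^2-\norm{\theta_v}^2 .
\]
Thus $M$ is the squared cosine between $w$ and the signal space, and $\rho=2\theta_u^\top\Sigma_{XY}\theta_v$.

Given a sample $(X,Y)$, set
\[
A=\theta_u^\top X,\quad B=\theta_v^\top Y,\quad\xi=2AB,\quad\zeta=(BX,AY)-\xi\theta,\quad b=\eta(R-1),\quad q=\eta^2\norm\zeta^2 .
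\]
Then $\zeta\perp\theta$. With a prime denoting the next iterate, \eqref{gha} reads
\begin{equation}\label{polar}
w'=\norm w\big((1-b\xi)\theta+\eta\zeta\big),\qquad R'=R\big((1-b\xi)^2+q\big).
\end{equation}
In particular,
\begin{equation}\label{defect}
R'-1=(R-1)(1-2\eta R\xi)+R(b^2\xi^2+q).
\end{equation}
The restoring force is proportional to $\EE\xi=\rho$, which has order $1/d$ at a random start.

The growth rates and time constants of the problem are
\[
\alpha_i=\tau\lambda_i-\frac{\tau^2}2,\qquad\alpha=\alpha_1,\qquad\bar\alpha=(\alpha+1/\ell)_+,\qquad\gamma_1=\frac1{2\tau^2},\qquad\gamma_2=\frac1{4\alpha_+}\in(0,\infty].
\]
Note that $\gamma_1<\gamma_2$ if and only if $\tau>\lambda_1$. Finally, put $\eps=\ell^{-2}$ and
\[
S=\min\{k:x_k\ge\eps\},\qquad T=\min\{k:\norm{w_k}\ge e^d\}.
\]
We call $T$ the \emph{blow-up time}. Any level between $d$ and $e^d$ gives the same results with the same proofs. The auxiliary time $S$ marks the end of the region where \eqref{polar} can be expanded.

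\section{Typical Trajectories by ODE}\label{sec:typical}

We will restart the algorithm several times, so we need a class of states that the dynamics preserves.

\begin{definition}
A state is \emph{regular} if
\[
R\ge1,\qquad|\Delta|\le\ell^Kd^{-1/2},\qquad\rho\ge-\ell^Kd^{-3/4},\qquad M\le G+\ell^Kd^{-1/2}.
\]
Statements about regular states hold uniformly for each fixed $K$, and $K$ may increase from hypothesis to conclusion.
\end{definition}

The random start has $G_0=1$, $\Delta_0=0$ and, w.o.p., $M_0\le\ell^2/d$, so it is regular w.o.p. The next proposition rests on one observation: to leading order, $G$ and $M$ solve the \emph{same} equation $\dot V=2\tau\rho(1-V)-\tau^2V$ in the time $k/d$.

\begin{proposition}\label{path}
Start from a regular state with $x_0<\eps$. Then w.o.p., for all $k\le S\wedge d^2$,
\begin{gather}
\rho_k\ge\min(\rho_0,0)-\ell^C/d,\qquad|\Delta_k|\le|\Delta_0|+\ell^Cd^{-1/2},\label{p1}\\
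M_k\le e^{2\bar\alpha k/d}(M_0+\ell^C/d),\label{p2}\\
G_k=M_k+\pi_k+\tO(d^{-1/2}),\quad\text{where }\pi_k=(G_0-M_0)_+\prod_{j<k}\Big(1-\frac{\tau^2+2\tau\rho_j}d\Big),\label{p3}\\
G_k\ge G_0(1-\tau^2/d)^k-\ell^Cd^{-1/2}.\label{p4}
\end{gather}
Here $C$ does not depend on $K$. In particular, all these states are regular.
\end{proposition}

We prove Proposition~\ref{path} in Appendix~\ref{app:path}. It leads to the following description of a typical run.

\begin{theorem}\label{typical}
Fix $\gamma>0$ with $\gamma\ne2\gamma_2$, and let $N=\lfloor\gamma d\ell\rfloor$. Then, in probability,
\begin{equation}\label{tent}
\frac{\log\norm{w_N}^2}{\log d}\longrightarrow\min\Big\{\tau^2\gamma,\ \frac12,\ (1-2\alpha\gamma)_+\Big\}.
\end{equation}
If $\gamma<2\gamma_2$, then $M_N\to0$ in probability. If $\gamma>2\gamma_2$, then both
\[
\min_\pm\big(\norm{u_N\mp\bar u_1}^2+\norm{v_N\mp\bar v_1}^2\big)\qquad\text{and}\qquad\norm{u_N}^2+\norm{v_N}^2-2
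\]
converge in probability to $2\tau/(2\lambda_1-\tau)$. Moreover, with probability tending to one, $\norm{w_k}^{-2}=M_k+\tO(d^{-1/2})$ for all $\gamma_1d\ell\le k\le N$.
\end{theorem}

The proof is in Appendix~\ref{app:typical}. However small the constant $\tau$ is, the iterates leave the spheres by a power of $d$ before they return. The last assertion shows that this has a use: the norm reports the squared cosine with the unknown signal space, without held-out data.

\section{Blow-up by SDE}\label{sec:blow}

The profile \eqref{tent} has a plateau at height $1/2$ for $\gamma_1<\gamma<\gamma_2$. We estimate in turn the probability of reaching this height, the rate of excursions from it to $x=\eps$, and the probability that such an excursion ends in blow-up.

\subsection{Phase I: Inflation of the Norm}

When $\tau<\lambda_1$, a typical run finds the signal before reaching the plateau. To get there, its overlap with every direction having $\lambda_i>\tau$ must stay unusually small. The cost of this is measured by
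\[
\beta=\frac12\sum_{i=1}^r\Big(\frac{\lambda_i}\tau-1\Big)_+ .
\]

\begin{proposition}\label{small}
Fix $\gamma>\gamma_1$ and a small $\delta>0$. Let $N=\lfloor\gamma d\ell\rfloor$ and $n_0=\lfloor(\gamma_1-\delta)d\ell\rfloor$. Then w.o.p.\ $Z_k\ge\frac12d^{\tau^2\delta}$ for all $k\le n_0$, and so $S>n_0$. If $\tau\le\lambda_1$, then in addition:
\begin{enumerate}
\item[(a)] For fixed $|\nu|\le1/50$, we have $\PP(M_{n_0}\le d^{-1/2+\nu})=d^{-\beta+O(\delta+|\nu|)+o(1)}$.
\item[(b)] The event that $M_{n_0}>d^{-1/2+\delta}$ and $\min_{k\le N}Z_k\le1$ has negligible probability.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:small}.

\subsection{Phase II: Fluctuations on the Plateau}

While $M\ll d^{-1/2}$, the first two moments of the increments of $Z$ match those of
\begin{equation}\label{sde}
\mathrm dZ=\tau^2\Big(\frac3Z-Z\Big)\mathrm dt+2\tau\,\mathrm dW_t,\qquad t=k/d,
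\end{equation}
where $W$ is a Brownian motion. This is a radial Ornstein--Uhlenbeck process of dimension $5/2$. Its generator, its unnormalized invariant density and the mass of that density are
\[
\cL f=\tau^2\Big(2f''+\Big(\frac3z-z\Big)f'\Big),\qquad\mu(z)=z^{3/2}e^{-z^2/4},\qquad\mathfrak m=\int_0^\infty\mu=2^{3/2}\Gamma(5/4).
\]
Weak convergence to \eqref{sde} cannot give the size of a vanishing probability. We instead apply a solution of $\cL\phi=1$ directly to the discrete chain.

\begin{proposition}\label{flux}
Let $H=\mathfrak m\,\tau^{-5/2}\eps\,d^{1/4}$ and fix $\nu>0$. Start from a regular state with $x_0<\eps$. Uniformly over $n\le d^2$ such that $e^{2\bar\alpha n/d}(M_0+1/d)\le d^{-1/2-\nu}$,
\[
H\,\PP(S\le n)=(1+o(1))\frac{\EE[n\wedge S]}d+O\big(Z_0^{-1/2}+\log(2+Z_0)\big)+o(\ell).
\]
The constant in $O(\cdot)$ does not depend on $\nu$.
\end{proposition}

The proof is in Appendix~\ref{app:flux}.

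\subsection{Phase III: Return or Blow-up}

Beyond $x=\eps$, the length changes so quickly that the direction has no time to move. The recursion \eqref{polar} reduces to the parameter-free chain
\begin{equation}\label{scalar}
x_{k+1}=x_k\,|1-x_k^2\xi_k|,
\end{equation}
where the $\xi_k$ are independent and each is a product of two independent standard normal variables. Let $p(x)$ be the probability that this chain tends to infinity when started at $x$.

\begin{proposition}\label{kappa}
The limit $\kappa=\lim_{x\downarrow0}p(x)/x$ exists and lies in $(0,\infty)$.
\end{proposition}

\begin{proposition}\label{layer}
Start GHA from a regular state with $x_0=(1+o(1))\eps$, and let $U=T\wedge\min\{k:x_k\le\eps^3\}$. Then $\PP(U=T)=(\kappa+o(1))\eps$. Outside an event of probability $o(\eps)$, we have $U\le\ell^{41}$ and $\min_\pm\norm{\theta_U\mp\theta_0}\le\ell^{89}d^{-1/2}$, and the state at time $U$ is regular.
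\end{proposition}

These are proved in Appendices~\ref{app:kappa} and~\ref{app:layer}. Putting the three phases together gives our main theorem. Define
\[
c_\tau=\frac{\kappa\,\tau^{5/2}}{2^{3/2}\,\Gamma(5/4)},\qquad\text{so that}\qquad\frac{\kappa\eps}H=c_\tau d^{-1/4}.
\]

\begin{theorem}\label{main}
Suppose Assumption~\ref{model} holds. Fix $\gamma>\gamma_1$ and let $N=\lfloor\gamma d\log d\rfloor$.
\begin{enumerate}
\item[(a)] If $\tau>\lambda_1$, then
\[
\PP(T\le N)=(c_\tau+o(1))\big(\min(\gamma,\gamma_2)-\gamma_1\big)\,d^{-1/4}\log d .
\]
\item[(b)] If $\tau\le\lambda_1$, then $\PP(T\le N)=d^{-1/4-\beta+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\gamma<\gamma_1$ the probability is negligible, by Proposition~\ref{small}.

\subsection{Extension to Long Runs}

When $\tau>2\lambda_1$ the signal is not found, and the plateau lasts until blow-up. For independent views this covers every $\tau$.

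\begin{theorem}\label{life}
Suppose Assumption~\ref{model} holds and $\tau>2\lambda_1$. Then $\PP(T>t\,d^{5/4})\to e^{-c_\tau t}$ for every $t>0$.
\end{theorem}

The proof is in Appendix~\ref{app:life}.

\section{Discussions}

For $\tau<2\lambda_1$, a typical run of GHA recovers the signal in order $d\log d$ steps, although it travels far from the constraint set. What dropping the projection costs is a polynomial probability of blow-up, for every fixed $\tau$. The recovery time $d\log d/(\tau(2\lambda_1-\tau))$ is smallest at $\tau=\lambda_1$, which is exactly where this probability reaches its worst exponent $1/4$. In rank one, lowering it to $d^{-a+o(1)}$ for some $a>1/4$ requires $\tau\le2\lambda_1/(4a+1)$. None of this conflicts with the fixed-dimension limit of \citet{chen}. Three questions remain.
\begin{enumerate}
\item Our proofs use Gaussian views with identity marginal covariances. The dimension $5/2$ arises only from the fact that $\norm{w_k}$ is nearly a martingale when $Z$ is small. We therefore expect the exponent $1/4$ to hold more widely, but we have not proved this.
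\item The constant $\kappa$ is defined through \eqref{scalar}, and we know no closed form for it.
\item Theorem~\ref{main}(b) determines the exponent but not the prefactor.
\end{enumerate}

\appendix

\section{Preliminary Estimates}

Call a sample \emph{typical} if $|A|,|B|,|\bar u_i^\top X|,|\bar v_i^\top Y|\le\ell$ for all $i$, and $\norm X^2,\norm Y^2\le2d$. From any state this holds w.o.p. Before time $S$, we leave the state unchanged whenever the sample is not typical. This alters the first $d^2$ steps only with negligible probability.

If $R\ge1$, $x<\eps$ and the sample is typical, then
\[
0\le b\le\ell^{-4},\qquad bG=\eta(1-G),\qquad|b\xi|\le2\ell^{-2},\qquad R'/R=1+O(\ell^{-2}).
\]
Hence $x_S=(1+o(1))\eps$. By \eqref{defect}, the inequality $R\ge1$ persists up to time $S$.

Once a bound is known to hold w.o.p., we stop the process at its first failure. Every quantity whose expectation we take is bounded by a power of $d$ up to time $S$. This stopping and the restriction to typical samples therefore cause negligible errors, which we omit.

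For an adapted process $V$, let $\partial V=V_{k+1}-V_k$. With $\EE_k$ the conditional expectation at step $k$, let
\[
\cD V=d\,\EE_k[\partial V],\qquad\cQ V=d\,\EE_k[(\partial V)^2].
\]
We write $O_*(a)$ for a variable which, on typical samples, is $\tO(a)$ and has every fixed conditional $L^p$ norm $O(a)$.

\begin{lemma}\label{step}
Suppose $R\ge1$, $x<\eps$ and $|\Delta|\le1/2$. Then $\partial G$, $\partial h$ and $\partial\Delta$ are $O_*(1/d)$, and
\begin{align}
\cD x&=x\big[\tau^2/2-d\,b\rho+O(b+1/d)\big],\label{dx}\\
\cD G&=2\tau\rho(1-G)-\tau^2G+3\tau b(1-G)\,\EE\xi^2+O(b^2+1/d),\label{dG}\\
d\,\cQ G&=4\tau^2\,\EE\xi^2+O(b+G),\label{vG}\\
\cD h^{(i)}&=(\alpha_i-\tau\rho)h^{(i)}+O(b\norm h+1/d),\label{dh}\\
d^2\,\EE_k[\partial h^{(i)}\partial h^{(j)}]&=\tfrac12\tau^2\,\mathbf 1_{i=j}+O(b+\norm h+|\Delta|+1/d),\label{vh}\\
\cD\Delta&=-2(\tau^2+\tau\rho)\Delta+O(b|\Delta|+d^{-1/2}).\label{dDelta}
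\end{align}
Here $\EE\xi^2=1-\Delta^2+2\rho^2$.
\end{lemma}

\begin{proof}
The variables $A,B$ have variances $(1\pm\Delta)/2$ and covariance $\rho/2$. Their correlation is at most $\lambda_1<1$ in absolute value. Since $\norm\zeta^2=B^2\norm X^2+A^2\norm Y^2-\xi^2$, Wick's formula gives $\EE\xi=\rho$, the stated value of $\EE\xi^2$, and $\EE q=\tau^2/d+O(d^{-2})$. Also $q=O_*(1/d)$. Expanding \eqref{polar},
\begin{align*}
x'/x&=1-b\xi+q/2+O_*(b/d+d^{-2}),\\
G'/G&=1+2b\xi+3b^2\xi^2-q+O_*(b^3+b/d+d^{-2}).
\end{align*}
Together with $bG=\eta(1-G)$, these give \eqref{dx} and \eqref{dG}. They also give $\partial G=2\eta(1-G)\xi+O_*((b+G)/d)$, and hence \eqref{vG}.

Put $\tilde\eta=\eta/(1-b\xi)$ and $\tilde q=\tilde\eta^2\norm\zeta^2$, so that $\theta'=(\theta+\tilde\eta\zeta)/\sqrt{1+\tilde q}$. With $\zeta_i=P_i^\top\zeta$,
\[
\partial h^{(i)}=\tilde\eta\zeta_i-\tfrac12\tilde q\,h^{(i)}+O_*(d^{-2}),\qquad\zeta_{\pm i}=\frac{B\,\bar u_i^\top X\pm A\,\bar v_i^\top Y}{\sqrt2}-\xi h^{(\pm i)} .
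\]
We have $\zeta_i=O_*(1)$ and $\EE\zeta_i=(\lambda_i-\rho)h^{(i)}$. The covariances of $\bar u_i^\top X$ and $\bar v_i^\top Y$ with $A$ and $B$ are $O(\norm h)$, and the covariance matrix of $(A,B)$ has a bounded inverse. Thus $\EE[\zeta_i\mid A,B]=O_*(\norm h)$. Since $\tilde\eta-\eta=O_*(b/d)$ is a function of $(A,B)$, we obtain \eqref{dh}. Wick's formula gives $\EE\zeta_i\zeta_j=\frac12\mathbf 1_{i=j}+O(\norm h+|\Delta|)$, which proves \eqref{vh}.

Finally,
\[
(1+\tilde q)\Delta'=(1-\tilde\eta\xi)^2\Delta+\tilde\eta^2(B^2\norm X^2-A^2\norm Y^2).
\]
So $\partial\Delta=O_*(1/d)$, and $\partial\Delta=-(2\tilde\eta\xi+\tilde q)\Delta+d\,\tilde\eta^2(B^2-A^2)$ up to $O(d^{-3/2})$ in $L^1$. The standardized variables $\hat A,\hat B$ are exchangeable, so $\EE[f(\xi)(B^2-A^2)]=-\Delta\,\EE[f(\xi)\hat A^2]$ for bounded $f$. Taking $f(\xi)=\tilde\eta^2\mathbf 1_{|\xi|\le2\ell^2}$ gives \eqref{dDelta}.
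\end{proof}

From \eqref{dh} we also obtain
\begin{align}
\cD M&=2\tau\rho(1-M)-\tau^2M+O(bM+1/d)\le(2\alpha+C\ell^{-4})M+C/d,\label{dM}\\
\cD\rho&=2\tau\textstyle\sum_i\lambda_i^2(h^{(i)})^2-(\tau^2+2\tau\rho)\rho+O(bM+1/d).\label{drho}
\end{align}
The increments of $M$ and $\rho$ are $O_*((\sqrt M+1/d)/d)$.

The second tool is a standard drift argument in the style of \citet{hajek}.

\begin{lemma}\label{barrier}
Let $V$ be adapted, let $\sigma\le d^2$ be a stopping time, and let $a>0$ and $V^*\in\RR$. Suppose that for $k<\sigma$ we have $|\partial V|\le a$, and that $\cD V\le-\cQ V/a$ whenever $V^*<V_k\le V^*+a\ell^2$. Then w.o.p.\ there are no $j<k\le\sigma$ with $V_j\le V^*$ and $V_k>V^*+a\ell^2$.

In particular, suppose that $\partial V=O_*(1/d)$, and that $\cD V\le-cV$ whenever $V\ge Cd^{-1/2}$. Then w.o.p.\ $V_k\le(V_0)_++\ell^3d^{-1/2}$ for all $k\le\sigma$.
\end{lemma}

\begin{proof}
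Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $e^{V/a}$ is a supermartingale while $V$ is in the band. A crossing contains a stretch that starts in $(V^*,V^*+a]$ and leaves the band at the top. For each of the at most $d^2$ starting times, this has probability at most $e^{1-\ell^2}$. For the last statement, take $a=d^{-1/2}$ and $V^*=\max(V_0,C'd^{-1/2})$ with $C'$ large.
\end{proof}

\section{Detailed Proofs for Section~\ref{sec:typical}}

\subsection{Proof of Proposition~\ref{path}}\label{app:path}

\begin{proof}
Stop at $S\wedge d^2$, or earlier if $|\Delta|>1/2$ or $\rho<-d^{-2/3}$. Once \eqref{p1} is proved up to this time, it shows that w.o.p.\ the early stopping does not occur.

If $\rho\le-C/d$, then \eqref{drho} gives $\cD\rho\ge c(M+1/d)$, while $\cQ\rho\le C(M+1/d)/d$. Apply Lemma~\ref{barrier} to $-\rho$ with $a=\ell^C/d$ and $V^*=\max(-\rho_0,C/d)$. By \eqref{dDelta}, the special case of that lemma applies to $\pm\Delta$. This proves \eqref{p1}.

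Let $V_k=e^{-2\bar\alpha k/d}M_k$. By \eqref{dM}, $\cD V\le-V/\ell+C/d$, and $\cQ V\le C(V+1/d)/d$. Lemma~\ref{barrier} with $a=\ell^C/d$ and $V^*=\max(M_0,\ell^2/d)$ gives \eqref{p2}.

Let $D=G-M-\pi$, so that $D_0=\tO(d^{-1/2})$. Subtracting \eqref{dM} from \eqref{dG},
\[
\cD D=-(\tau^2+2\tau\rho)D+J+O(bM+1/d),\qquad J=3\tau b(1-G)\,\EE\xi^2+O(b^2).
\]
If $G\le1/2$ then $J\ge0$, and otherwise $b\le\eta$. So $-C/d\le J\le Cb$. Since $\pi\ge0$, we have $M\le G+|D|$, and hence $bM\le\eta+\ell^{-4}|D|$. If $D>0$, then $G\ge D$ and $b\le\eta/D$. It follows that
\[
\operatorname{sign}(D)\,\cD D\le-\tfrac12\tau^2|D|\qquad\text{whenever }|D|\ge Cd^{-1/2}.
\]
The special case of Lemma~\ref{barrier}, applied to $\pm D$, gives \eqref{p3}.

Finally, $V_k=G_0(1-\tau^2/d)^k-G_k$ satisfies $\cD V\le-\tau^2V+Cd^{-2/3}$. The same special case gives \eqref{p4}.
\end{proof}

\subsection{The Generator of $Z$}

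Consider a regular state with $x<\eps$. Put
\[
\omega=b+G,\qquad\varrho=2\tau\sqrt d\,\rho\,(1-G)\ge-\tO(d^{-1/4}).
\]
Since $\sqrt d\,b=\tau(1-G)/Z$ and $G=d^{-1/2}Z$, we have $cd^{-1/2}\le\omega\le Cd^{-1/2}(Z+1/Z)$. Regularity and $|\rho|\le M$ give $\EE\xi^2=1+O(\omega)$. So \eqref{dG} and \eqref{vG} become
\[
\cD Z=\varrho+\tau^2(3/Z-Z)+O(\omega/Z),\qquad\cQ Z=4\tau^2+O(\omega).
\]
Also $\partial Z=O_*(d^{-1/2})$ and $Z'\in[Z/2,2Z]$. For $f\in C^3(0,\infty)$, Taylor's formula therefore gives
\begin{equation}\label{gen}
\cD f(Z)=\cL f(Z)+\varrho f'(Z)+O\Big(\omega\Big(\frac{|f'(Z)|}Z+|f''(Z)|\Big)+d^{-1/2}\sup_{[Z/2,2Z]}|f'''|\Big).
\end{equation}
For $f_0(z)=z^{-1/2}$ the error is smaller, because $f_0(Z)$ is proportional to $x$. We have $\cL f_0=\frac12\tau^2f_0$, and \eqref{dx} gives
\begin{equation}\label{gen0}
\cD f_0(Z)=\cL f_0(Z)+\varrho f_0'(Z)+O(d^{-1/2}Z^{-3/2}).
\end{equation}

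\begin{lemma}\label{lyap}
Start from a regular state with $x_0<\eps$. For $0\le j\le n\le d^2$,
\begin{align}
\EE[Z_n^{-1/2};\,n<S]&\le C(1+Z_0^{-1/2}),\label{l1}\\
\frac1d\sum_{k<n}\EE[Z_k^{-3/2};\,k<S]&\le C\big(Z_0^{-1/2}+\EE[n\wedge S]/d\big),\label{l2}\\
\eps\,d^{1/4}\,\PP(j<S\le n)&\le C(1+Z_0^{-1/2})+\frac Cd\sum_{k=j}^{n-1}\PP(Z_k\le4,\,k<S).\label{l3}
\end{align}
\end{lemma}

\begin{proof}
Choose a nonincreasing $C^3$ function $\Psi$ equal to $z^{-1/2}+1-z^{1/2}$ on $(0,1]$ and to $0$ on $[2,\infty)$. For $Z\le1/2$, apply \eqref{gen0} to $z^{-1/2}$ and \eqref{gen} to $z^{1/2}$. Here $\cL z^{1/2}=\tau^2(z^{-3/2}-\frac12z^{1/2})$. All errors are $o(Z^{-3/2})$, because $d^{-1/2}/Z=x^2/\tau\le\ell^{-4}/\tau$. Since $\Psi'\le0$, we also have $\varrho\Psi'(Z)\le o(Z^{-3/2})$. For $1/2\le Z\le4$, \eqref{gen} gives $\cD\Psi(Z)\le C$. For $Z>4$ the increment vanishes. Thus
\begin{equation}\label{psi}
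\cD\Psi(Z)\le(C-cZ^{-3/2})\mathbf 1_{Z\le4}\le C'-\Psi(Z).
\end{equation}
So $a_k=\EE[\Psi(Z_k);k<S]$ satisfies $a_{k+1}\le(1-1/d)a_k+C'/d$. Hence $a_k\le C'+\Psi(Z_0)$, which gives \eqref{l1}. Summing the first inequality of \eqref{psi} over $k<n\wedge S$ gives \eqref{l2}. Summing it over $j\le k<n\wedge S$ gives
\[
\EE[\Psi(Z_S);\,j<S\le n]\le a_j+\frac Cd\sum_{k=j}^{n-1}\PP(Z_k\le4,\,k<S).
\]
Since $\Psi(Z_S)\ge\tau^{-1/2}\eps\,d^{1/4}$, this is \eqref{l3}.
\end{proof}

\subsection{Proof of Theorem~\ref{typical}}\label{app:typical}

\begin{proof}
By \eqref{l3}, $\PP(S\le N)=\tO(d^{-1/4})$, so we may stop all processes at $S$. For $k\ge\gamma_1d\ell$ we have $\pi_k\le2d^{-1/2}$, and \eqref{p3} gives the last assertion of the theorem.

\emph{The case $\gamma<2\gamma_2$.} By \eqref{p2}, $M_k=\tO(d^{2\alpha_+\gamma-1})\le d^{-c}$ for $k\le N$. Hence
\[
G_N=M_N+(1+o(1))\,d^{-\tau^2\gamma}+\tO(d^{-1/2}).
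\]
By \eqref{l1}, $G_N\ge d^{-1/2}/\ell$ with probability tending to one. This proves \eqref{tent} if $\alpha\le0$. If $\alpha>0$, it remains to show that, in probability,
\begin{equation}\label{growth}
(h_N^{(1)})^2=d^{2\alpha\gamma-1+o(1)}.
\end{equation}
By \eqref{dM}, $\EE[M_k;k<S]\le Ce^{2\alpha k/d}/d$ for $k\le N$. Let $V_k=(1+\alpha/d)^{-k}\sqrt d\,h_k^{(1)}$. By \eqref{dh}, the total drift of $V$ up to time $N$ is $O(\ell^{-3})$ in $L^1$. Its martingale part has increments $\tO(d^{-1/2})$. By \eqref{vh}, the predictable variance tends in probability to $\int_0^\infty\frac12\tau^2e^{-2\alpha t}\,\mathrm dt=\tau^2/(4\alpha)$. Apply the martingale central limit theorem conditionally on the start, and use $V_0\Rightarrow\mathcal N(0,\frac12)$. We get $V_N\Rightarrow\mathcal N(0,\frac12+\frac{\tau^2}{4\alpha})$, which proves \eqref{growth}.

\emph{The case $\gamma>2\gamma_2$.} Consider the ODE $\dot h^{(i)}=(\alpha_i-\tau\rho)h^{(i)}$. It preserves the unit ball, on which it is Lipschitz. Its solution satisfies
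\[
h^{(i)}(t)^2=\frac{h^{(i)}(0)^2e^{2\alpha_it}}{1+2\tau\sum_j\lambda_jh^{(j)}(0)^2\int_0^te^{2\alpha_js}\,\mathrm ds}.
\]
We have $\alpha>0$ and $\alpha>\alpha_j$ for $j\ne1$. So for each $s>0$ there is $\nu>0$ with the following property. If $h^{(1)}(0)^2\ge d^{-\nu}$ and $t\ge s\ell$, then $h^{(1)}(t)^2=1-\tau/(2\lambda_1)+o(1)$ and the other coordinates are $o(1)$.

At regular states, $b\norm h\le\sqrt{bM}=\tO(d^{-1/4})$. Combine this with \eqref{dh} and the inequalities of Azuma and Gronwall. There is $c_0>0$ such that w.o.p., on any block of at most $c_0d\ell$ steps, $h_k$ stays within $d^{-1/5}$ of the solution started at the beginning of the block. Take $s=\min(c_0/2,\gamma-2\gamma_2)$. By \eqref{growth}, for small $\delta$ we have $(h^{(1)})^2\ge d^{-\nu}$ at time $\lfloor(2\gamma_2-\delta)d\ell\rfloor$, with probability tending to one. Cut the remaining steps into boundedly many blocks of length between $sd\ell$ and $2sd\ell$. Then $(h_N^{(1)})^2$ and $M_N$ both tend to $1-\tau/(2\lambda_1)$.

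By \eqref{p3}, $G_N$ has the same limit. Therefore $(P_1^\top w_N)^2=(h_N^{(1)})^2/G_N\to1$. The two quantities in the theorem equal $2(R_N+1-2|P_1^\top w_N|)$ and $2(R_N-1)$, so both tend to $2\tau/(2\lambda_1-\tau)$.
\end{proof}

\section{Detailed Proofs for Section~\ref{sec:blow}}

\subsection{Proof of Proposition~\ref{small}}\label{app:small}

\begin{proof}
The first assertion follows from \eqref{p4}. Let $S_1=\min\{k:Z_k\le1\}$, $y=\sqrt d\,h$ and $I=\{i:\alpha_i>0\}$. Before $S_1$ we have $b\le\tau d^{-1/2}$, and regularity gives $bM=\tO(1/d)$. So $b\norm h=\tO(d^{-3/4})$, and \eqref{dh} becomes
\begin{equation}\label{dy}
\cD y^{(i)}=(\alpha_i-\tau\rho)y^{(i)}+\tO(d^{-1/4}).
\end{equation}
For $i\notin I$, the process $V_k=\pm e^{-k/(d\ell)}y_k^{(i)}$ has $\cQ V\le C$, and $\cD V\le-V/(2\ell)$ when $V\ge1$. Lemma~\ref{barrier} with $a=1$ and $V^*=\ell^2$ shows that w.o.p.\ $y_k^{(i)}=\tO(1)$ for $k\le S_1\wedge N$.

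(a) Let $t_0=n_0/d$ and $L\in[d^{1/5},d^{1/3}]$. For $t\le t_0$ define
\[
F(t,y)=\prod_{i\in I}\frac{Le^{-\alpha_i(t_0-t)}}{\sqrt{m_i(t)}}\exp\Big(-\frac{(y^{(i)})^2}{2m_i(t)}\Big),\qquad m_i(t)=\frac{\tau^2}{4\alpha_i}+L^2e^{-2\alpha_i(t_0-t)}.
\]
Each factor is at most $1$. Since $\dot m_i=2\alpha_im_i-\tau^2/2$, differentiation gives
\[
F_t+\sum_{i\in I}\Big(\alpha_iy^{(i)}F_i+\frac{\tau^2}4F_{ii}\Big)=0,
\]
where subscripts denote partial derivatives. Put $V_k=F(k/d,y_k)$.

Suppose first that $(y_k^{(i)})^2\le\ell^2m_i(k/d)$ for all $i\in I$. Then $\norm h=\tO(d^{-1/6})$ and $\rho=\tO(d^{-1/3})$. Within one step of the current point, $y^{(i)}F_i$ and all derivatives of $F$ of order at most three are $\tO(V_k)$. So \eqref{dy}, \eqref{vh} and Taylor's formula give $\EE_kV_{k+1}=(1+\tO(d^{-7/6}))V_k$. In the remaining case, $V_k$ and $V_{k+1}$ are both at most $e^{-\ell^2/3}$. Since $y_0$ is tight and $m_i\ge c$, we conclude that
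\[
\EE V_{n_0}=(1+o(1))\,\EE V_0\asymp\Pi(L):=\prod_{i\in I}\min(1,Le^{-\alpha_it_0}).
\]
Write $y^I$ for the coordinates in $I$. As $m_i(t_0)\sim L^2$, it follows that
\[
\PP(\norm{y^I_{n_0}}\le L)\le C\,\Pi(L),\qquad\PP(\norm{y^I_{n_0}}\le\ell L)\ge c\,\Pi(L).
\]
The event in (a) is $\norm{y_{n_0}}\le L_0:=d^{1/4+\nu/2}$. Use $L=L_0$ for the upper bound and $L=L_0/(2\ell)$ for the lower bound. Since $\alpha_i\gamma_1=\lambda_i/(2\tau)-1/4$, both choices give $\Pi(L)=d^{-\beta+O(\delta+|\nu|)+o(1)}$.

(b) Let $V=\norm{y^I}^2$ and $L_1=\frac12d^{1/2+\delta}$. If $M_{n_0}>d^{-1/2+\delta}$, then $V_{n_0}\ge L_1$. When $L_1/2\le V\le L_1$ we have $\rho=o(1)$, so \eqref{dy} gives $\cD V\ge cL_1$, while $\cQ V\le CL_1$. Also $\partial V=\tO(1)$ always. Apply Lemma~\ref{barrier} to $-V$ with $a=\ell^C$ and $V^*=-L_1$. W.o.p.\ $V_k\ge L_1/2$ for $n_0\le k\le S_1\wedge N$. Then \eqref{p3} gives $Z_k\ge\frac14d^\delta-\tO(1)>1$ at these times, so $S_1>N$.
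\end{proof}

\subsection{Proof of Proposition~\ref{flux}}\label{app:flux}

\begin{proof}
Since $\cL f=2\tau^2(\mu f')'/\mu$, a solution of $\cL\phi=1$ is given by $\phi(1)=0$ and
\[
\phi'(z)=-\frac1{2\tau^2\mu(z)}\int_z^\infty\mu=-\frac1{2\tau^2}\int_0^\infty(1+s/z)^{3/2}e^{-zs/2-s^2/4}\,\mathrm ds .
\]
Write $\phi=\mathfrak m\tau^{-2}z^{-1/2}+\phi_0$. The first expression shows that $\phi_0'=z^{1/2}a_1(z)+z\,a_2(z)$, with $a_1,a_2$ smooth at $0$. The second controls the derivatives at infinity. Together they give
\[
|\phi_0^{(j)}(z)|\le Cz^{-j}\min(z^{3/2},1)\quad(j=1,2,3),\qquad|\phi_0(z)|\le C\log(2+z).
\]
By \eqref{p2} and the hypothesis, $\varrho=\tO(d^{-\nu})$ before time $n\wedge S$. Apply \eqref{gen0} to the singular part and \eqref{gen} to $\phi_0$. Using $\omega\le Cd^{-1/2}(Z+1/Z)$, we get
\[
\cD\phi(Z)=1+\tO(d^{-\nu}+d^{-1/2})\,(1+Z^{-3/2}).
\]
Sum over $k<n\wedge S$ and use \eqref{l2}:
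\[
\EE[\phi(Z_S);S\le n]+\EE[\phi(Z_n);n<S]-\phi(Z_0)=(1+o(1))\frac{\EE[n\wedge S]}d+o(Z_0^{-1/2}).
\]
Since $x_S=(1+o(1))\eps$, we have $\phi(Z_S)=(1+o(1))H$. By \eqref{p2} and \eqref{p3}, $Z_n\le Z_0+\tO(1)$ on $\{n<S\}$. With \eqref{l1}, this bounds the second and third terms on the left by $C(Z_0^{-1/2}+\log(2+Z_0))+o(\ell)$.
\end{proof}

\subsection{Proof of Proposition~\ref{kappa}}\label{app:kappa}

\begin{proof}
In this proof $x_k$ is the chain \eqref{scalar}. The variable $\xi$ is symmetric with variance $1$. Its density is $K_0(|t|)/\pi$, where the Bessel function $K_0$ is decreasing and $K_0(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$.

\emph{Reaching a small level.} Call a step from $x$ \emph{short} if $|\xi|\le1/x$. For small $x$, a step fails to be short with probability at most $x^8$. A short step has increment $-x^3\xi$, of size at most $x^2$. For $\chi(x)=x/(1+x)$, Taylor's formula gives $\EE\chi(x')\le\chi(x)-cx^6$ whenever $x$ is below a small constant $a_0$.

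Let $x<a\le a_0$ and $\sigma=\min\{k:x_k\ge a\}$. Optional stopping gives
\begin{equation}\label{s1}
\PP_x(\sigma<\infty)\le(1+a)\,x/a,\qquad\EE_x\sum_{k<\sigma}x_k^6\le Cx .
\end{equation}
Hence $x_k\to0$ on $\{\sigma=\infty\}$. Also, some step before $\sigma$ fails to be short with probability at most $Ca^2x$.

Let $\mathcal E$ be the event that $\sigma<\infty$ and all earlier steps are short. Freeze the chain at $\sigma$, or just before its first step that is not short. By symmetry the frozen process is a martingale, and it is bounded by $a+a^2$. So $x\le(a+a^2)\PP_x(\mathcal E)+Ca^3x$. With \eqref{s1},
\begin{equation}\label{s2}
\PP_x(\mathcal E)=(1+O(a))\,x/a .
\end{equation}

\emph{Escaping to infinity.} If $y\ge2$ and $|\xi|\ge2/y$, the step from $y$ lands at or above $y^2$. This fails with probability at most $\min(1-c,Cy^{-1/2})$. So with probability at least $\max(c,1-Cy^{-1/2})$, the chain at least squares at every later step. From any $y\ge a_0$, one step reaches $[2,\infty)$ with probability at least $c$. Thus $p\ge c$ on $[a_0,\infty)$, and $p(y)\to1$ as $y\to\infty$. By \eqref{s1} and \eqref{s2}, the function $f(x)=p(x)/x$ lies between two positive constants on $(0,1]$.

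\emph{Existence of the limit.} Let $\nu_x$ be $a/x$ times the law of $x_\sigma$ on $\{\sigma<\infty\}$, restricted to $[a,a+a^2]$. By \eqref{s1} and \eqref{s2} it has mass $1+O(a)$. The strong Markov property gives
\[
f(x)=\int f\,\mathrm d\nu_x+O(a)\qquad\text{for all }x<a.
\]
Consider one step from $y\in[a/2,a)$, and put $t=(a-y)/y^3$. The probability of reaching $[a,\infty)$ is at most $\PP(|\xi|\ge t)$. On $[a,a+a^3]$, the next state has density at least
\[
a^{-3}K_0(t+8)/\pi\ge ca^{-3}\,\PP(|\xi|\ge t).
\]
On $\mathcal E$ we have $x_{\sigma-1}\ge a/2$. Summing over the time of the last step shows that $\nu_x$ dominates $c$ times the uniform law on $[a,a+a^3]$, with $c$ independent of $x$ and $a$. Therefore
\[
\operatorname{osc}_{(0,a)}f\le(1-c)\operatorname{osc}_{(0,2a)}f+O(a).
\]
The oscillation is bounded and monotone in $a$, so it tends to $0$ as $a\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{layer}}\label{app:layer}

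We use Theorem 3.1 of \citet{np}, in the uniform form stated in Section~1 of \citet{bkz}. If $f$ and $g$ are polynomials of degree $4$ in any number of independent standard normal variables, with variances in $(1,10)$, then
\begin{equation}\label{tv}
d_{\rm TV}(f,g)\le C\,(\EE|f-g|)^{1/9},
\end{equation}
where $C$ is absolute and $d_{\rm TV}$ is the total variation distance between the laws.

\begin{proof}
\emph{The scalar chain.} By \eqref{s1}, each sojourn of \eqref{scalar} below $a_0$ spends at most $C\eps^{-18}$ steps above $\eps^3$ in expectation. After each visit to $[a_0,\infty)$, with probability at least $c$ the chain moves to $[2,\infty)$ and squares forever, passing $e^d$ within $C\ell$ steps. So the expected exit time from $(\eps^3,\sqrt\eta\,e^d)$ is at most $C\ell^{36}$. The exit time therefore exceeds $\ell^{41}$ with probability $O(\ell^{-5})$.

If $p_\uparrow$ is the probability of exiting at the top, the strong Markov property gives $p(x_0)=(1-o(1))p_\uparrow+O(\eps^3)$. Thus $p_\uparrow=(\kappa+o(1))\eps$.

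\emph{The direction of GHA.} At the start $G=\tO(1/d)$, so $|\rho|\le M=\tO(d^{-1/2})$. Consider any state with $x\ge\eps^3$ and $|\Delta|+|\rho|\le d^{-1/3}$. Given $A$, the variable $B$ is normal with mean $O(|A|)$ and variance at least $c$. So $\log|B|$ has conditional density at most $C(1+|A|)$, and $\log|\xi|$ has a bounded density. Hence, with probability $1-O(\ell^{-46})$, the sample is typical and $|1-b\xi|\ge\ell^{-46}$. In that case \eqref{polar} gives
\[
\min_\pm\norm{\theta'\mp\theta}\le\frac{\eta\norm\zeta}{|1-b\xi|}\le2\tau\ell^{47}d^{-1/2},\qquad x'\ge\ell^{-46}x .
\]
By induction, with probability $1-O(\ell^{-5})$ this holds at all steps before $U\wedge\ell^{41}$. Then $\theta$ moves by at most $\ell^{89}d^{-1/2}$ up to sign. So $\Delta$ changes by $\tO(d^{-1/2})$, both $M$ and $\rho$ change by $\tO(d^{-3/4})$, and $R\ge1$. All these states are regular and satisfy $|\Delta|+|\rho|\le d^{-1/3}$.

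\emph{Coupling.} At such a state, $(\sqrt2A,\sqrt2B)$ is within $O(d^{-1/3})$, in every $L^p$, of a pair $(g_1,g_2)$ of independent standard normal variables that are linear in the sample. Consider
\[
f=\frac{-2b\xi+b^2\xi^2+q}{x^2+x^4},\qquad g=\frac{-2x^2g_1g_2+x^4g_1^2g_2^2}{x^2+x^4}.
\]
These equal $((x'/x)^2-1)/(x^2+x^4)$ for GHA and for \eqref{scalar} respectively. Both have degree $4$. We have $\operatorname{Var}g=(4+8x^4)/(1+x^2)^2\in[8/3,8]$. Since $b=x^2-\eta$ and $x\ge\eps^3$, we also have $\norm{f-g}_{L^2}=O(d^{-1/3})$.

By \eqref{tv}, the two laws of $x'$ are within $Cd^{-1/27}$ in total variation. Coupling them step by step, the two chains coincide up to $U\wedge\ell^{41}$ with probability $1-O(\ell^{-5})$. Since $\ell^{-5}=o(\eps)$, all claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{app:main}

\begin{proof}
Apply Proposition~\ref{layer} at time $S$. If the excursion returns to $x\le\eps^3$, the new state is regular with $Z^{-1/2}\le C\eps^3d^{1/4}$. By \eqref{l3}, the probability of reaching $x\ge\eps$ again within $N$ steps is then $O(\eps^2)$. So, up to negligible terms,
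\begin{equation}\label{TS}
(\kappa+o(1))\,\eps\,\PP(S\le N-\ell^{41})\le\PP(T\le N)\le(\kappa+o(1))\,\eps\,\PP(S\le N).
\end{equation}
Fix a small $\delta>0$ and let $n_0$ be as in Proposition~\ref{small}. W.o.p.\ $S>n_0$ and the state at time $n_0$ is regular. By \eqref{p3}, w.o.p.
\begin{equation}\label{Zn0}
1\le Z_{n_0}\le2d^{\tau^2\delta}\qquad\text{whenever }M_{n_0}\le d^{-1/2}.
\end{equation}
From such a state, \eqref{l3} gives $\EE[n\wedge S]=(1+o(1))n$ for $n=O(d\ell)$.

(a) Let $\bar\gamma=\min(\gamma,\gamma_2)>\gamma_1$ and $n_1=\lfloor(\bar\gamma-\delta)d\ell\rfloor$. By \eqref{p2}, w.o.p.
\[
e^{2\bar\alpha(n_1-n_0)/d}(M_{n_0}+1/d)=\tO\big(d^{2\alpha_+(\bar\gamma-\delta)-1}\big),
\]
and this exponent is less than $-1/2$. Proposition~\ref{flux}, applied from time $n_0$, and \eqref{Zn0} give
\[
H\,\PP(S\le n_1)=\big(\bar\gamma-\gamma_1+O(\delta)+o(1)\big)\ell .
\]
For the remaining steps, \eqref{l3} gives
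\[
H\,\PP(n_1<S\le N)\le C+C\ell\int_{\bar\gamma-\delta}^{\gamma}\PP\big(Z_{\lfloor sd\ell\rfloor}\le4\big)\,\mathrm ds .
\]
For $s>\gamma_2$ with $s\ne2\gamma_2$, the limit in \eqref{tent} is less than $1/2$, so the integrand tends to $0$. By bounded convergence the right side is at most $(C\delta+o(1))\ell$. Insert both estimates in \eqref{TS}, use $\kappa\eps/H=c_\tau d^{-1/4}$, and let $\delta\downarrow0$.

(b) Recall $S_1=\min\{k:Z_k\le1\}$, which precedes $S$. Proposition~\ref{small} gives $\PP(S_1\le N)\le d^{-\beta+O(\delta)+o(1)}$. At time $S_1$ the state is regular w.o.p.\ and $Z\ge1/2$. By \eqref{l3}, the conditional probability of $S\le N$ is $\tO(d^{-1/4})$. This gives the upper bound as $\delta\downarrow0$.

For the lower bound, let $C_0$ be a large constant and $n=\lfloor C_0\delta d\ell\rfloor$. Take $\delta$ so small that $n_0+n\le N-\ell^{41}$ and $3C_0\alpha\delta\le1/50$. By Proposition~\ref{small}(a), the event $M_{n_0}\le d^{-1/2-3C_0\alpha\delta}$ has probability $d^{-\beta+O(C_0\delta)+o(1)}$. On this event, Proposition~\ref{flux} applies from time $n_0$ for $n$ steps, with $\nu=C_0\alpha\delta/2>0$. With \eqref{Zn0} it gives
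\[
H\,\PP(S\le n_0+n\mid w_{n_0})\ge\big((C_0-C)\delta-o(1)\big)\ell,
\]
where $C$ depends on neither $C_0$ nor $\delta$. Choose $C_0=C+1$, apply \eqref{TS}, and let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{life}}\label{app:life}

\begin{proof}
Here $\alpha<0$, so $\bar\alpha=0$ for large $d$. Let $C_1$ be a large constant. For $1\le j\le\ell^3+1$, let $\mathcal W_j$ be the set of states with
\[
R\ge1,\qquad x\le\eps^3,\qquad|\Delta|+\norm h\le j\,\ell^{C_1}d^{-1/2}.
\]
All these states are regular with a common $K$. The random start lies in $\mathcal W_1$ w.o.p.

Fix $s>0$, put $a=sd^{-5/4}$, and start in $\mathcal W_j$. Proposition~\ref{flux} applies to every $n\le d^2$, with additive error $O(\eps^2H)$. Average it over an independent geometric $n$ with $\PP(n\ge k)=e^{-ak}$. Values $n>d^2$ contribute negligibly, and
\[
\PP(S\le n)=\EE e^{-aS},\qquad\EE[n\wedge S]=\frac{1-\EE e^{-aS}}{e^a-1}.
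\]
Since $a\,d\,H=\kappa\eps s/c_\tau$, we obtain
\[
\EE e^{-aS}=1-(s/c_\tau+o(1))\,\kappa\eps .
\]
Now apply Proposition~\ref{layer} at time $S$. The discount over $\ell^{41}$ steps is $1-o(\eps)$. With probability $(\kappa+o(1))\eps$ the excursion blows up. Otherwise, outside an event of probability $o(\eps)$, it ends in $\mathcal W_{j+1}$. This follows from Proposition~\ref{layer}, \eqref{p1} and \eqref{p2}, provided $C_1$ exceeds the exponents there, which do not depend on $K$.

Let $\Lambda(w)=\EE_we^{-aT}$. We have shown that, uniformly in $j\le\ell^3$ and $w\in\mathcal W_j$,
\[
\Lambda(w)=\kappa\eps+\big(1-(1+s/c_\tau)\kappa\eps\big)\bar\Lambda+o(\eps),
\]
where $\bar\Lambda$ is an average of $\Lambda$ over $\mathcal W_{j+1}$. So $e_j=\sup_{\mathcal W_j}|\Lambda-c_\tau/(c_\tau+s)|$ satisfies $e_j\le(1-\kappa\eps)e_{j+1}+o(\eps)$. Iterating $\lfloor\ell^3\rfloor$ times gives $e_1\le e^{-\kappa\ell/2}+o(1)$. The Laplace transform of $T/d^{5/4}$ therefore converges to $c_\tau/(c_\tau+s)$, which is that of the exponential law with rate $c_\tau$.
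\end{proof}

\end{document}
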